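\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fN}{\mathfrak N}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fp}{\mathfrak p}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Rae}{\R_{\mathrm{an},\exp}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

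\title{Deep Neural Networks of Fixed Size:\\ A Complete Description of Their Limits in Sobolev Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some functions can be approximated to every accuracy by neural networks whose width and depth stay fixed. This paper determines all such functions for deep fully-connected networks, in every dimension and for a class of activations that includes Tanh, Sigmoid, Softplus, SiLU and Mish. They are exactly the functions computed by finitely many additions, multiplications, sign tests, and evaluations of the exponential, the activation and its derivatives. The answer does not depend on the norm. If a function in $W^{m,p}$ (in $C^m$ when $p=\infty$) is a limit in measure of networks of one size, then it is a limit in $W^{m,p}$ of networks of another fixed size. In particular, every $C^m$ piecewise polynomial on a semialgebraic partition is such a limit in $W^{m,\infty}$, whereas division, square roots, logarithms and GELU cannot be emulated at any fixed size, however large the weights are.
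\end{abstract}

\section{Introduction}

Constructive approximation theory for deep neural networks relies on small subnetworks whose accuracy is improved by changing the weights, without adding neurons. The standard example, for a smooth activation $\sigma$ with $\sigma''(a)\ne0$, is
\begin{equation}\label{eq:square}
x^2=\lim_{h\to0}\frac{\sigma(a+hx)-2\sigma(a)+\sigma(a-hx)}{h^2\sigma''(a)} .
\end{equation}
Such limits also matter for training. If the target is a limit of networks of a given size but is not itself a network, then the loss has infimum zero, and this value is approached only as the weights diverge. Both observations lead to the following problem.
\begin{quote}
\emph{Which functions can be approximated to every accuracy by networks of one fixed size?}
\end{quote}
The problem goes back at least to Gori, Scarselli and Tsoi \cite{GST}, who listed such functions and proved their list complete for a restricted class of architectures. Later work found further examples in order to show that sets of networks are not closed in $L^p$ \cite{PRV} or in Sobolev spaces \cite{MKC}. To the best of our knowledge, no complete list is known for deep networks with a commonly used smooth activation, in any of these norms.

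Our starting point is an idea that Yang and He \cite{YH} used for a different purpose, namely to prove super-convergence rates. Let $H$ be the Heaviside function. If $\varsigma$ and its derivatives approach those of $H$ fast enough at infinity, then
\begin{equation}\label{eq:YH}
x^{m+1}\varsigma(\lambda x)\longrightarrow \ReLU^{m+1}(x)\qquad\text{in }W^{m,\infty}_{\rm loc}(\R)\text{ as }\lambda\to\infty .
\end{equation}
Hence smooth networks of fixed size produce $C^m$ cut-off functions of arbitrary sharpness, and these can hide the region where another subnetwork is unreliable. In \cite{YH} the hidden region surrounds a Cartesian grid. We apply the same mechanism to arbitrary singular analytic interfaces, and we prove that it then produces \emph{every} limit.

We work under two conditions on the activation.

\begin{condition}[Local: analyticity]\label{c1}
The function $\sigma$ is real analytic on $\R$ and is not a polynomial.
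\end{condition}

\begin{condition}[Global: exponential tails]\label{c2}
Near each of the two ends $\pm\infty$ of the real line,
\begin{equation}\label{eq:tail}
\sigma(x)=\sum_{j=0}^{J}x^j\,G_j\bigl(e^{-q(x)}\bigr),
\end{equation}
where $q$ is a polynomial tending to $+\infty$ at that end and the $G_j$ are real analytic near $0$. The data $J,q,G_j$ may differ between the two ends.
\end{condition}

The limits are described by the following class.

\begin{definition}\label{def:term}
The \emph{gates} are the functions $\exp,\sigma,\sigma',\sigma'',\dots$. The set $\cT_d$ of \emph{terms} is the smallest algebra of functions on $\R^d$ that contains the real constants and the coordinates, and contains $\gamma\circ\tau$ whenever $\gamma$ is a gate and $\tau\in\cT_d$. A function $F:\R^d\to\R$ is a \emph{piecewise term} if there are terms $g_1,\dots,g_k$ and $\tau_s$, $s\in\{-1,0,1\}^k$, such that
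\[
F(x)=\tau_s(x)\qquad\text{whenever}\qquad(\sign g_1(x),\dots,\sign g_k(x))=s .
\]
\end{definition}

For Tanh or Sigmoid, the piecewise terms are the functions given by finite formulas in real constants, $+$, $\times$, $\exp$, $\tanh$ and $H$. Division is not among these operations.

Let $\Omega=[0,1]^d$, and let $\cN_d(N,L)$ be the set of $\sigma$-networks on $\R^d$ of width at most $N$ and depth at most $L$, with no bound on the weights. We call $f:\Omega\to\R$ a \emph{fixed-size limit}, for a given mode of convergence, if there are $N,L$ such that $f$ is the limit of a sequence in $\cN_d(N,L)$.

\begin{theorem}\label{thm:main}
Suppose that $\sigma$ satisfies Conditions~\ref{c1} and~\ref{c2}. Let $m\ge0$ be an integer and $1\le p\le\infty$. Let $f\in W^{m,p}(\Omega)$ if $p<\infty$, and $f\in C^m(\Omega)$ if $p=\infty$. Then the following are equivalent:
\begin{enumerate}[label=(\alph*)]
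\item $f$ is a fixed-size limit in measure;
\item $f$ agrees almost everywhere on $\Omega$ with a piecewise term;
\item $f$ is a fixed-size limit in $W^{m,p}(\Omega)$.
\end{enumerate}
\end{theorem}

Networks are smooth, so every limit in $W^{m,\infty}(\Omega)$ lies in $C^m(\Omega)$. Theorem~\ref{thm:main} therefore identifies the fixed-size limits in every $W^{m,p}(\Omega)$. The description is also uniform: all limits of one architecture are given by a single formula with finitely many parameters.

\begin{theorem}\label{thm:uniform}
Suppose that $\sigma$ satisfies Conditions~\ref{c1} and~\ref{c2}.
\begin{enumerate}[label=(\roman*)]
\item For all $d,N,L$ there are $r$ and a piecewise term $F$ on $\R^r\times\R^d$ such that every limit in measure on $\Omega$ of networks in $\cN_d(N,L)$ equals $F(b,\cdot)$ almost everywhere for some $b\in\R^r$.
\item For every piecewise term $F$ on $\R^r\times\R^d$ there are $N,L$ such that every $F(b,\cdot)$ lies in the $L^p(\Omega)$-closure of $\cN_d(N,L)$ for all $p<\infty$.
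\end{enumerate}
\end{theorem}

These theorems decide the problem for concrete targets. In the next statement, limits are taken in measure.

\begin{corollary}\label{cor}
Suppose that $\sigma$ satisfies Conditions~\ref{c1} and~\ref{c2}.
\begin{enumerate}[label=(\roman*)]
\item A real analytic function on $(0,1)^d$ is a fixed-size limit if and only if it is the restriction of a term.
\item A semialgebraic function on $\Omega$ is a fixed-size limit if and only if, up to a null set, it is piecewise polynomial on a finite semialgebraic partition.
\item None of the following functions on $(0,1)$ is a fixed-size limit:
\[
x^\alpha\ (\alpha\notin\N),\quad \frac1{1+x},\quad\frac1{1+x^2},\quad\log(1+x),\quad\arctan x,\quad\sin x,\quad\operatorname{erf}x,\quad\mathrm{GELU}(x).
\]
\item The fixed-size limits of Softplus networks strictly contain those of Tanh networks.
\end{enumerate}
\end{corollary}

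\begin{remark}
The size in Theorem~\ref{thm:main}(c) may be larger than the size in (a), and our proof gives no explicit bound for it. Likewise, Theorem~\ref{thm:uniform} describes the closure of one architecture only up to a change of size.
\end{remark}

The two directions of Theorem~\ref{thm:main} are proved independently. To approximate a piecewise term, we remove its interfaces one irreducible piece at a time, using cut-offs obtained from \eqref{eq:YH}. The tubes that are cut out become arbitrarily thin at no cost in size. For the converse, we move the diverging weights onto a tame curve and expand the network as a transseries along this curve. The coefficients of the expansion are obtained from the input by ring operations and gates alone, and the limit is one of these coefficients.

Section~\ref{sec:further} discusses examples of activations and earlier work, and Section~\ref{sec:prelim} collects the basic lemmas. The construction is carried out in Section~\ref{sec:construct}. The converse, and then the results above, are proved in Section~\ref{sec:limits}.

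\section{Further Discussions}\label{sec:further}

\subsection{Activation functions with exponential tails}

Table~\ref{tab} lists activations that satisfy both conditions. Condition~\ref{c1} is clear in each case, and the table exhibits the form \eqref{eq:tail}. Condition~\ref{c2} is preserved by differentiation, because
\[
\bigl(x^jG(e^{-q})\bigr)'=jx^{j-1}G(e^{-q})-x^jq'\,e^{-q}G'(e^{-q}).
\]
So it holds for every gate $\sigma^{(k)}$, and also for the activation dSiLU.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Activation & $z=e^{-q(x)}$ & $x\to+\infty$ & $x\to-\infty$\\ \hline
Sigmoid & $e^{-|x|}$ & $1/(1+z)$ & $z/(1+z)$\\
Tanh & $e^{-2|x|}$ & $(1-z)/(1+z)$ & $(z-1)/(1+z)$\\
Softplus & $e^{-|x|}$ & $x+\log(1+z)$ & $\log(1+z)$\\
SiLU & $e^{-|x|}$ & $x/(1+z)$ & $xz/(1+z)$\\
Mish & $e^{-|x|}$ & $x\frac{(1+z)^2-z^2}{(1+z)^2+z^2}$ & $x\frac{(1+z)^2-1}{(1+z)^2+1}$\\
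Tanh form of GELU & $e^{-|P(x)|}$ & $x/(1+z)$ & $xz/(1+z)$\\
Gaussian & $e^{-x^2}$ & $z$ & $z$\\ \hline
\end{tabular}
\caption{Activations covered by Theorems~\ref{thm:main} and~\ref{thm:uniform}. Here $P(x)=2\sqrt{2/\pi}\,(x+0.044715x^3)$.}
\label{tab}
\end{table}

The functions $\arctan$ and $\mathrm{GELU}(x)=\frac x2(1+\operatorname{erf}(x/\sqrt2))$ do not satisfy Condition~\ref{c2}. They occur in this paper only as targets.

\subsection{Related Work}

Girosi and Poggio \cite{GP} observed that sigmoidal networks of a given size need not contain a best approximation. The closest earlier work is \cite{GST}. It shows that products of polynomials and exponentials are fixed-size limits of Sigmoid networks and that rational functions are fixed-size limits of $\arctan$ networks, with a converse for a restricted class of perceptrons. Petersen, Raslan and Voigtlaender \cite{PRV} and Mahan, King and Cloninger \cite{MKC} treat deep networks and many activations. They exhibit points of the closure that are not networks, but do not describe the closure.

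For specially designed activations, every continuous function is a fixed-size limit \cite{MP,Yar}. Yarotsky \cite{Yar} showed by counting oscillations that most practical activations do not have this property. Counting oscillations does not exclude a target such as $1/(1+x)$ or $\sqrt x$. For Tanh networks, the case of the sine in Corollary~\ref{cor}(iii) can be deduced from \cite{MS} and Bianconi's theorem \cite{Bia} that the restricted sine is not definable from the real exponential. That argument cannot exclude reciprocals, roots or logarithms, which are so definable.

Several ingredients of our proofs are borrowed. Difference quotients such as \eqref{eq:square} are classical \cite{LLPS}. Fixed-size emulation of ReLU in the uniform norm is developed in \cite{ZLZ}, and the Sobolev version \eqref{eq:YH} and its use for cut-offs are taken from \cite{YH}. Cutting off a flat function along a stratum is familiar from approximation theorems in semialgebraic and o-minimal geometry \cite{Shi,Esc,VV}. There one may use division and implicit functions, which are not available to networks. We use instead strata defined by equations with independent gradients, as in \cite{GV}. Transseries were used to prove undefinability results in \cite{DMM97}, and the version below follows \cite{Kuh}. Tracking the coefficients of an asymptotic expansion is also the basis of algorithms for limits of exp-log functions \cite{RSSH}. Here the coefficients must be tracked in a ring without division, and uniformly in the input.

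\section{Preliminaries}\label{sec:prelim}

From now on $\sigma$ satisfies Conditions~\ref{c1} and~\ref{c2}, and $m$ and $p$ are fixed. We use the following notation.

\textbf{1}. $\N=\{0,1,2,\dots\}$. For a vector, $|\cdot|$ is the Euclidean norm; for a multi-index, it is the order.

\textbf{2}. A network of depth $L\ge1$ is a scalar function $T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0$, where the $T_i$ are affine and $\sigma$ acts componentwise. Its width is the largest dimension of a hidden layer.

\textbf{3}. $\cA_d(N,L)$ is the closure of $\cN_d(N,L)$ in $C^m(\R^d)$, for locally uniform convergence of the derivatives of order at most $m$. The closure of $\cN_d(N,L)$ in $W^{m,p}(\Omega)$ is $\cB_d(N,L)$.

\textbf{4}. A function, or a family of functions, has \emph{fixed size in $\cA$} if it lies in $\cA_d(N,L)$ for a single pair $(N,L)$. Fixed size in $\cB$ is defined in the same way. Both properties pass to limits of the family, and the first implies the second.

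\textbf{5}. Terms are real analytic on $\R^d$. By induction, partial derivatives and compositions of terms are terms. A \emph{variety} is a set $\{x\in\Omega:g(x)=0\}$ with $g\in\cT_d$. A \emph{basic open set} is a set $\{x\in\Omega:h_1(x)>0,\dots,h_l(x)>0\}$ with $h_i\in\cT_d$.

\medskip
The first two lemmas are elementary, and their proofs are given in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:calculus}
Sums, products and compositions of families of fixed size in $\cA$ have fixed size in $\cA$. Sums of two families of fixed size in $\cB$, and products of such a family with a family of fixed size in $\cA$, have fixed size in $\cB$.
\end{lemma}

\begin{lemma}\label{lem:terms}
Every term has fixed size in $\cA$.
\end{lemma}

The next lemma is the device \eqref{eq:YH} of \cite{YH}, applied to the term $\varsigma(x)=\exp(-e^{-x})$.

\begin{lemma}\label{lem:step}
There is a function $S\in C^m(\R)$ of fixed size in $\cA$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$.
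\end{lemma}

\begin{proof}
The function $v(y)=y^{m+1}(\varsigma(y)-H(y))$ is $C^m$. Its derivatives of order at most $m$ decay at $\pm\infty$ and are therefore bounded. Since
\[
x^{m+1}\varsigma(\lambda x)-\ReLU^{m+1}(x)=\lambda^{-m-1}v(\lambda x),
\]
the left side is $O(1/\lambda)$ in $W^{m,\infty}(\R)$. By Lemmas~\ref{lem:calculus} and~\ref{lem:terms}, $\ReLU^{m+1}$ has fixed size in $\cA$. Set
\[
S(t)=\frac1{(m+1)!}\sum_{j=0}^{m+1}(-1)^j\binom{m+1}{j}\ReLU^{m+1}\bigl((m+1)t-j\bigr).
\]
This vanishes for $t\le0$. For $t\ge1$ it is the $(m+1)$-st difference of $y^{m+1}/(m+1)!$, which equals $1$.
\end{proof}

By a theorem of Frisch \cite{Fri}, the ring of germs of real analytic functions along the compact cube $\Omega$ is Noetherian. Hence every decreasing sequence of varieties is eventually constant. Varieties are closed under finite unions and intersections, by taking products and sums of squares. So they are the closed sets of a Noetherian topology on $\Omega$, and every nonempty variety is a finite union of irreducible components. The terms vanishing on an irreducible variety form a prime ideal of $\cT_d$.

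\section{Construction of Fixed-Size Networks for $W^{m,p}$-Approximation}\label{sec:construct}

This section proves that (b) implies (c) in Theorem~\ref{thm:main}. Let $f$ be as in that theorem, and suppose that it agrees almost everywhere with a piecewise term given by $g_1,\dots,g_k$ and $(\tau_s)$. We discard those $g_i$ that vanish identically. Then $g=g_1\cdots g_k$ is a nonzero analytic function, so
\[
X_0=\{x\in\Omega:g(x)=0\}
\]
is a null set. Its complement in $\Omega$ is the union of the basic open sets
\[
U_s=\{x\in\Omega:s_ig_i(x)>0\text{ for all }i\},\qquad s\in\{-1,1\}^k,
\]
and $f=\tau_s$ almost everywhere on $U_s$. We first approximate $f$ away from $X_0$, and then shrink the exceptional set until it is empty.

\subsection{Localization by cut-offs of fixed size}

\begin{definition}
A relatively open set $U\subset\Omega$ is \emph{good} if there is a pair $(N,L)$ with the following property. For every compact $Z\subset U$ there is $\eta\in\cA_d(N,L)$ with $\eta=1$ on $Z$ and $\eta f\in\cB_d(N,L)$.
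\end{definition}

The pair $(N,L)$ must not depend on $Z$. Our goal is to show that $\Omega$ is good, since the choice $Z=\Omega$ then gives $f\in\cB_d(N,L)$.

For a basic open set $U=\{h_1>0,\dots,h_l>0\}$ and $\kappa>0$, define
\begin{equation}\label{eq:cutoff}
\eta_\kappa=\prod_{i=1}^lS(h_i/\kappa-1).
\end{equation}
By Lemmas~\ref{lem:calculus}--\ref{lem:step}, the family $(\eta_\kappa)_{\kappa>0}$ has fixed size in $\cA$. On $\Omega$, the function $\eta_\kappa$ vanishes outside the compact set $\{x\in\Omega:h_i(x)\ge\kappa\text{ for all }i\}\subset U$. It equals $1$ on a given compact subset of $U$ once $\kappa$ is small.

\begin{lemma}\label{lem:union}
A finite union of good sets is good. The set $\Omega\setminus X_0$ is good.
\end{lemma}

\begin{proof}
Let $U'$ and $U''$ be good. A compact subset of $U'\cup U''$ can be written as $Z'\cup Z''$ with compact sets $Z'\subset U'$ and $Z''\subset U''$. Take the corresponding functions $\eta',\eta''$ and set $\eta=\eta'+(1-\eta')\eta''$. Then $\eta=1$ on $Z'\cup Z''$, and $\eta f=\eta'f+(1-\eta')(\eta''f)$. Lemma~\ref{lem:calculus} bounds the sizes independently of the compact set.

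Each $U_s$ is good, because its cut-offs \eqref{eq:cutoff} satisfy $\eta_\kappa f=\eta_\kappa\tau_s$ almost everywhere on $\Omega$. This gives the second claim.
\end{proof}

\subsection{Behavior of the target along the interfaces}

At each point of $\Omega$, one of the terms $\tau_s$ matches $f$ to high order. The next lemma shows that such a term can be selected by finitely many sign tests.

\begin{lemma}\label{lem:flat}
There are a finite set $\mathcal H\subset\cT_d$, a partition of $\Omega$ into possibly empty sets $Q_s$, $s\in\{-1,1\}^k$, and a bounded nondecreasing function $\omega$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The set $Q_s$ containing a point $x$ is determined by the signs of $h(x)$, $h\in\mathcal H$.
\item For $|\beta|\le m$, almost every $x\in\Omega$, and all $y\in Q_s$,
\[
|D^\beta(f-\tau_s)(x)|\le\omega(|x-y|)\,|x-y|^{m-|\beta|}.
\]
\item If $p=\infty$, then $\omega(t)\to0$ as $t\to0$.
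\end{enumerate}
\end{lemma}

\begin{proof}
Choose $z$ in the interior of $\Omega$ with $g(z)\ne0$, and consider the terms
\[
h_{i,j}(x)=\frac{\partial^j}{\partial t^j}\,g_i\bigl(x+t(z-x)\bigr)\Big|_{t=0}.
\]
For each $x$ and $i$, the function $t\mapsto g_i(x+t(z-x))$ is analytic on $\R$ and nonzero at $t=1$. So $h_{i,j}(x)\neq0$ for some $j$. By compactness there is $n$ such that $j\le n$ suffices for all $x\in\Omega$ and all $i$. Let $\mathcal H=\{h_{i,j}:i\le k,\ j\le n\}$. Put $x$ in $Q_s$ if, for each $i$, the first nonzero number among $h_{i,0}(x),\dots,h_{i,n}(x)$ has sign $s_i$. This gives (i).

Let $U_s^\circ=U_s\cap(0,1)^d$. If $y\in Q_s$, then $y+t(z-y)\in U_s^\circ$ for small $t>0$. Hence $Q_s$ lies in the closure of the open set $U_s^\circ$, on which $f-\tau_s$ vanishes almost everywhere.

If $p=\infty$, then $f-\tau_s\in C^m(\Omega)$, and its derivatives of order at most $m$ vanish on $Q_s$ by continuity. Taylor's formula on the convex set $\Omega$ gives (ii) and (iii), with $\omega$ a multiple of a common modulus of continuity of the $m$-th derivatives.

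If $p<\infty$, the weak derivatives of $f$ of order at most $m$ agree almost everywhere on $U_s^\circ$ with those of $\tau_s$. These sets cover $\Omega$ up to a null set, so $f\in W^{m,\infty}(\Omega)$. The derivatives of $f-\tau_s$ of order less than $m$ therefore have Lipschitz representatives, which vanish on $Q_s$. Taylor's formula gives (ii) for $|\beta|<m$ with a constant $\omega$, and boundedness gives it for $|\beta|=m$.
\end{proof}

We also need equations for a variety whose size controls the distance to it.

\begin{lemma}\label{lem:regular}
Let $Y$ be an irreducible variety and $\fp$ the ideal of terms vanishing on it. There are a finite tuple $u=(u_1,\dots,u_n)$ in $\fp$ with $Y=\{x\in\Omega:u(x)=0\}$ and a term $w_1\notin\fp$ with the following property. If $y\in Y$, $w_1(y)\ne0$, and $W$ is a neighborhood of $y$ in $\R^d$, then there is a constant $C$ such that
\[
\dist(x,Y\cap W)\le C|u(x)|\qquad\text{for all $x$ near $y$}.
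\]
\end{lemma}

\begin{proof}
Let $e$ be the largest rank, at a point of $Y$, of the Jacobian matrix of a tuple from $\fp$. After permuting the coordinates, we can choose $u_1,\dots,u_e\in\fp$ such that
\[
\Delta=\det\frac{\partial(u_1,\dots,u_e)}{\partial(x_1,\dots,x_e)}\notin\fp ,
\]
with $\Delta=1$ if $e=0$. Append a term that defines $Y$ to obtain the tuple $u$. Let $w_1$ be the product of $\Delta$ and those face functions $x_i$, $1-x_i$ that do not belong to $\fp$. Since $\fp$ is prime, $w_1\notin\fp$.

For $j>e$ define the vector field
\[
V_jv=\det\frac{\partial(u_1,\dots,u_e,v)}{\partial(x_1,\dots,x_e,x_j)} .
\]
Its coefficients are terms, and it annihilates $u_1,\dots,u_e$. For $i>e$, the function $V_jx_i$ equals $\Delta$ if $i=j$ and $0$ otherwise. So these fields form a frame of the tangent bundle of the analytic manifold
\[
M=\{x\in\R^d:u_1(x)=\dots=u_e(x)=0,\ \Delta(x)\neq0\}.
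\]
The maximality of $e$ gives $V_j\fp\subset\fp$.

Now let $y\in Y$ with $w_1(y)\ne0$, so that $y\in M$. For $v\in\fp$, all iterated derivatives of $v$ along the $V_j$ vanish at $y$. By analyticity, $v$ vanishes on $M$ near $y$. We apply this to the entries of $u$ and to the face functions in $\fp$. The other face functions are positive at $y$. Hence a neighborhood of $y$ in $M$ lies in $\Omega\cap\{u=0\}=Y$. The estimate follows because $(u_1,\dots,u_e,x_{e+1},\dots,x_d)$ is a smooth coordinate system at $y$.
\end{proof}

\subsection{Removal of the interfaces}

\begin{proposition}\label{prop:remove}
Let $X\subset X_0$ be a nonempty variety such that $\Omega\setminus X$ is good. Then there is a variety $X'\subsetneq X$ such that $\Omega\setminus X'$ is good.
\end{proposition}

\begin{proof}
Let $Y$ be an irreducible component of $X$, and take $\fp,u,w_1$ from Lemma~\ref{lem:regular}. Let $w_0$ be a term that defines the union of the other components, with $w_0=1$ if there are none. Then $w_0\notin\fp$. Set
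\[
w=w_0\,w_1\prod_{h\in\mathcal H\setminus\fp}h,\qquad X'=X\cap\{w=0\}.
\]
Since $w\notin\fp$, we have $X'\ne X$. The set $\{x\in\Omega:w(x)\ne0\}$ is a finite union of basic open sets $U$, on each of which every displayed factor of $w$ has a constant nonzero sign. By Lemma~\ref{lem:union}, it suffices to show that each such $U$ is good.

We have $U\cap X=U\cap Y$. If this set is empty, then $U\subset\Omega\setminus X$ is good. Otherwise every $h\in\mathcal H$ has constant sign on $U\cap Y$, so Lemma~\ref{lem:flat}(i) gives a single $s$ with
\begin{equation}\label{eq:inQ}
U\cap Y\subset Q_s .
\end{equation}

Let $Z\subset U$ be compact. Choose a cut-off $\eta$ of the form \eqref{eq:cutoff} that equals $1$ on $Z$, and a compact set $E\subset U$ such that $\eta=0$ on $\Omega\setminus E$. For $0<\delta<1$ define
\[
\chi_\delta=S\bigl(|u|^2/\delta^2-1\bigr),\qquad
f_\delta=\eta\,\chi_\delta\,f+\eta\,(1-\chi_\delta)\,\tau_s .
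\]

\emph{The size of $f_\delta$.} On $\Omega$, the function $\eta\chi_\delta$ vanishes outside $E\cap\{|u|\ge\delta\}$, which is a compact subset of the good set $\Omega\setminus X$. Let $\zeta$ be the function that the definition of a good set provides for this compact set. Then $\eta\chi_\delta f=(\eta\chi_\delta)(\zeta f)$ on $\Omega$. By Lemma~\ref{lem:calculus},
\begin{equation}\label{eq:size}
f_\delta\in\cB_d(N,L)\quad\text{for a pair $(N,L)$ independent of $Z$ and $\delta$.}
\end{equation}

\emph{The error.} We now fix $Z$ and $\eta$ and let $\delta\to0$. The constants $C$ below may depend on $\eta$, but not on $\delta$. The difference
\[
\eta f-f_\delta=\eta\,(1-\chi_\delta)(f-\tau_s)
\]
vanishes outside the compact set $E_\delta=E\cap\{|u|\le2\delta\}$. These sets decrease to $E\cap Y$. Cover $E\cap Y$ by finitely many open sets on which Lemma~\ref{lem:regular} gives $\dist(x,U\cap Y)\le C|u(x)|$. They cover $E_\delta$ for small $\delta$, and then \eqref{eq:inQ} yields
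\[
\dist(x,Q_s)\le C\delta\qquad(x\in E_\delta).
\]
By Lemma~\ref{lem:flat}(ii),
\[
|D^\beta(f-\tau_s)|\le C\,\omega(C\delta)\,\delta^{m-|\beta|}\qquad\text{a.e. on }E_\delta,\quad|\beta|\le m .
\]
Moreover $\chi_\delta=\Psi(u/\delta)$, where $\Psi(z)=S(|z|^2-1)$ has bounded derivatives up to order $m$. The chain rule gives $|D^\beta(1-\chi_\delta)|\le C\delta^{-|\beta|}$ on $\Omega$ for $|\beta|\le m$. By Leibniz' rule,
\[
|D^\alpha(\eta f-f_\delta)|\le C\,\omega(C\delta)\,\mathbf 1_{E_\delta}\qquad\text{a.e. on }\Omega,\quad|\alpha|\le m .
\]
If $p=\infty$, the right side tends to zero uniformly by Lemma~\ref{lem:flat}(iii). If $p<\infty$, it tends to zero in $L^p$, because $\omega$ is bounded and $E\cap Y\subset X_0$ is a null set.

Thus $f_\delta\to\eta f$ in $W^{m,p}(\Omega)$, and \eqref{eq:size} gives $\eta f\in\cB_d(N,L)$. The size of $\eta$ is also independent of $Z$. Hence $U$ is good.
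\end{proof}

\begin{proposition}\label{prop:suff}
The function $f$ is a fixed-size limit in $W^{m,p}(\Omega)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:union} we can apply Proposition~\ref{prop:remove} repeatedly, starting from $X_0$. A strictly decreasing sequence of varieties is finite, so the process ends with the empty variety. Hence $\Omega$ is good.
\end{proof}

\section{Characterization of the Limits of Fixed-Size Networks}\label{sec:limits}

For the converse we use the structure $\Rae$. This is the ordered real field together with $\exp$ and all restricted analytic functions, that is, the restrictions to $[-1,1]^n$ of power series that converge near this cube. \emph{Definable} means first-order definable in $\Rae$, and a \emph{model} is an elementary extension of $\Rae$. By Conditions~\ref{c1} and~\ref{c2}, the gates are definable, and hence so are all terms. We rely on two published results.

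\begin{fact}[\cite{DM,DMM94}]\label{f1}
The structure $\Rae$ is o-minimal and model complete. Its theory is axiomatized by the following statements.
\begin{enumerate}[label=(A\arabic*)]
\item The underlying ordered field is real closed.
\item The restricted analytic functions respect constants, coordinates, sums, products and polynomial substitutions, wherever all arguments lie in the unit cubes. They vanish outside these cubes.
\item The map $\exp$ is an increasing isomorphism from the additive group onto the positive multiplicative group. It agrees with the restricted exponential on $[-1,1]$, and $\exp x>x^n$ for $x>n^2$ and $n\ge1$.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{MS,vdD05}]\label{f2}
The closure of a definable family of functions $\Omega\to[-1,1]$ in the topology of pointwise convergence is again a definable family.
\end{fact}

We also use three standard consequences of o-minimality \cite{vdD98}. A definable function of one variable has a limit, possibly infinite, at $+\infty$. A definable family of nonempty sets has a definable choice function. A definable set with empty interior is a null set.

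\subsection{Transseries with coefficients in a ring}

Let $K$ be a model and $A$ a subring of $K$ that contains $\R$. For an ordered multiplicative abelian group $\fM$, let $A((\fM))$ be the ring of formal series $u=\sum_{\fm\in\fM}u_\fm\fm$ with $u_\fm\in A$ whose support contains no infinite increasing sequence. It is ordered by the sign of the coefficient of the largest monomial. We write
\[
u=u^\uparrow+u^0+u^\downarrow
\]
for the parts of $u$ supported on $\fm>1$, $\fm=1$ and $\fm<1$. By Neumann's lemma, a formal power series over $A$ can be evaluated at series supported on $\fm<1$. Each coefficient of the result is a finite sum of products of the given coefficients, so it lies in $A$.

Let $\fM_0$ be the group of finite formal products $\ell_0^{a_0}\ell_1^{a_1}\cdots\ell_n^{a_n}$ with $a_j\in A$, ordered lexicographically. Put
\[
\log\bigl(\ell_0^{a_0}\cdots\ell_n^{a_n}\bigr)=a_0\ell_1+\dots+a_n\ell_{n+1}.
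\]
Thus $\ell_0$ is larger than every element of $A$, and $\ell_{j+1}=\log\ell_j$. Given $\fM_i$, let $\fM_{i+1}$ be the group of symbols $e^v$ with $v=v^\uparrow\in A((\fM_i))$, ordered as the exponents are. We embed $\fM_i$ in $\fM_{i+1}$ by $\fm\mapsto e^{\log\fm}$, and we extend the logarithm by $\log e^v=v$. Finally, set
\[
\TT(A)=\bigcup_{i\ge0}A((\fM_i)).
\]
This ordered ring depends only on the ordered ring $A$, and it is naturally a subring of $\TT(K)$. On $\TT(K)$ define
\begin{equation}\label{eq:exp}
\exp u=e^{u^\uparrow}\exp(u^0)\sum_{j\ge0}\frac{(u^\downarrow)^j}{j!}.
\end{equation}
A restricted analytic function is evaluated at a point $u$ of the unit cube of $\TT(K)^n$ by substituting $u^\downarrow$ into its Taylor series at $u^0\in K^n$. The following lemma is verified in Appendix~\ref{app:model}.

\begin{lemma}\label{lem:model}
The structure $\TT(K)$ is an elementary extension of $K$, and of $\TT(K_0)$ for every elementary submodel $K_0$ of $K$. For $\gamma=\sigma^{(k)}$ and $u\in\TT(K)$,
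\begin{equation}\label{eq:gate}
\gamma(u)=
\begin{cases}
\displaystyle\sum_{j\ge0}\frac{\gamma^{(j)}(u^0)}{j!}(u^\downarrow)^j,&u^\uparrow=0,\\[3ex]
\displaystyle\sum_{j=0}^Ju^j\,G_j\bigl(\exp(-q(u))\bigr),&u^\uparrow\ne0 .
\end{cases}
\end{equation}
In the second line, $J,q,G_j$ are the data \eqref{eq:tail} of $\gamma$ at the end given by the sign of $u$, and $G_j$ is evaluated by its real power series at $0$.
\end{lemma}

No coefficient is ever inverted in \eqref{eq:exp} or \eqref{eq:gate}. This is the reason for Condition~\ref{c2}, and it has the following consequence.

\begin{lemma}\label{lem:functor}
Let $K_0$ be an elementary submodel of $K$, and let $A,A'$ be subrings of $K$ that contain $K_0$ and are closed under the gates. Then $\TT(A)$ is closed under all terms. Suppose that $\iota:A\to A'$ is an isomorphism of ordered rings that fixes $K_0$ and commutes with the gates. Then $\iota$ extends to an isomorphism $\TT(A)\to\TT(A')$ that fixes $\TT(K_0)$ and commutes with all terms and with the maps $u\mapsto u^\uparrow$ and $u\mapsto u^0$.
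\end{lemma}

\begin{proof}
For $u\in\TT(A)$, the monomial $e^{u^\uparrow}$ belongs to $\TT(A)$, and $\exp(u^0)$ and $\gamma^{(j)}(u^0)$ belong to $A$. So the right sides of \eqref{eq:exp} and \eqref{eq:gate} lie in $\TT(A)$. This proves closure under the gates, and hence under terms.

Extend $\iota$ to $\fM_0$ by acting on exponents, to series by acting on coefficients and monomials, and to $\fM_{i+1}$ by $\iota(e^v)=e^{\iota(v)}$. This gives an isomorphism of ordered rings that fixes $\TT(K_0)$. It respects the decomposition of a series and the evaluation of power series. By \eqref{eq:exp} and \eqref{eq:gate} it commutes with the gates, and hence with terms.
\end{proof}

\subsection{Limits along definable curves of parameters}

\begin{proposition}\label{prop:curve}
Let $\tau\in\cT_{d+n}$ and let $\theta:\R^e\times\R\to\R^n$ be definable. Put
\[
\Lambda(c,x)=\lim_{t\to+\infty}\tau\bigl(x,\theta(c,t)\bigr)
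\]
when this limit is finite, and $\Lambda(c,x)=0$ otherwise. Then there is a piecewise term $F$ on some $\R^r\times\R^d$ such that for every $c\in\R^e$ there is $b\in\R^r$ with $\Lambda(c,\cdot)=F(b,\cdot)$.
\end{proposition}

\begin{proof}
The function $\Lambda$ is definable, so it has an interpretation in every model. Fix a model $K_0$ and $c\in K_0^e$, and let $K$ be a $|K_0|^+$-saturated elementary extension of $K_0$. By a \emph{$K_0$-term} we mean a function $x\mapsto\rho(b,x)$, where $\rho$ is a term and $b$ is a tuple from $K_0$. For $a\in K^d$, let $A_a\subset K$ be the set of values of $K_0$-terms at $a$. It is a ring that contains $K_0$ and is closed under the gates.

\emph{The value at one point.} By Lemma~\ref{lem:model}, $\theta(c,\ell_0)\in\TT(K_0)^n$. By Lemma~\ref{lem:functor},
\[
u_a:=\tau\bigl(a,\theta(c,\ell_0)\bigr)\in\TT(A_a).
\]
The function $t\mapsto\tau(a,\theta(c,t))$ has a limit in $K\cup\{\pm\infty\}$. Every inequality for this function, with constants from $K$, that holds for all large $t\in K$ also holds at $t=\ell_0$, because $\TT(K)$ is an elementary extension of $K$ and $\ell_0>K$. Consequently
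\begin{equation}\label{eq:constant}
\Lambda(c,a)=u_a^0\quad\text{if }u_a^\uparrow=0,\qquad\Lambda(c,a)=0\quad\text{otherwise}.
\end{equation}
In particular $\Lambda(c,a)\in A_a$, so $\Lambda(c,a)=\rho_a(a)$ for some $K_0$-term $\rho_a$.

\emph{Dependence on signs.} Suppose that every $K_0$-term has the same sign at $a'\in K^d$ as at $a$. Then $\rho(a)\mapsto\rho(a')$ is a well-defined isomorphism $\iota:A_a\to A_{a'}$ of ordered rings. It fixes $K_0$ and commutes with the gates. Its extension from Lemma~\ref{lem:functor} sends $u_a$ to $u_{a'}$. By \eqref{eq:constant},
\[
\Lambda(c,a')=\iota\bigl(\Lambda(c,a)\bigr)=\rho_a(a').
\]
So the sign conditions satisfied by $a$ together imply $\Lambda(c,x)=\rho_a(x)$. By saturation, finitely many of them already imply it. They define a set $P_a\subset K^d$ that contains $a$ and on which $\Lambda(c,\cdot)=\rho_a$.

\emph{Finiteness.} The sets $P_a$ are defined over $K_0$ and cover $K^d$. By saturation again, finitely many of them cover $K^d$. Collect the constants occurring in these sets and in their terms $\rho_a$ into one tuple $b$ from $K_0$. We obtain a piecewise term $F$ with $\Lambda(c,\cdot)=F(b,\cdot)$.

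Thus every tuple $c$ in every model satisfies one of the formulas $\exists b\,\forall x\ \Lambda(c,x)=F(b,x)$, where $F$ ranges over the piecewise terms. By the compactness theorem, finitely many $F_1,\dots,F_l$ suffice for all $c$. They merge into one piecewise term by means of an additional parameter $b_0$ and the sign tests $b_0-1,\dots,b_0-l$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
(i) A convergent sequence of networks has a subsequence of constant depth, and finitely many piecewise terms can be merged as above. So we may fix the depth. Adding neurons with zero weights, we may also assume that every hidden layer has width $N$. The network $\phi(x;\theta)$ is then a term in the input $x$ and the parameter vector $\theta$.

Let $B(y)=y/\sqrt{1+y^2}$. By Fact~\ref{f2}, the pointwise closure of $\{B\circ\phi(\cdot;\theta)\}_\theta$ is a definable family $(\xi_c)_c$. Consider the first-order condition on $(c,t,\theta)$ that $t\ge1$ and
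\begin{equation}\label{eq:noball}
\bigl\{x\in\Omega:|B(\phi(x;\theta))-\xi_c(x)|>1/t\bigr\}\quad\text{contains no ball of radius }1/t .
\end{equation}
Choose a definable function $\theta(c,t)$ that satisfies this condition whenever some $\theta$ does, and equals $0$ otherwise. Let $\Lambda$ and $F$ be given by Proposition~\ref{prop:curve} with $\tau=\phi$.

Suppose that $\phi(\cdot;\theta_j)\to f$ in measure. After passing to a subsequence, the convergence also holds almost everywhere. By Tychonoff's theorem, the sequence $B\circ\phi(\cdot;\theta_j)$ has a pointwise cluster point $\xi_c$, and $\xi_c=B\circ f$ almost everywhere. For this $c$ and any $t\ge1$, convergence in measure shows that $\theta_j$ satisfies \eqref{eq:noball} for large $j$. Hence $\theta(c,t)$ satisfies \eqref{eq:noball} for all $t\ge1$. It follows that each of the definable sets
\[
D_k=\bigl\{x\in\Omega:|B(\phi(x;\theta(c,t)))-\xi_c(x)|>1/k\text{ for all }t>k\bigr\},\qquad k=1,2,\dots,
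\]
contains no ball, and is therefore a null set.

For every $x$, the limit of $B(\phi(x;\theta(c,t)))$ as $t\to+\infty$ exists. It equals $\xi_c(x)$ unless $x$ lies in some $D_k$. So $\phi(x;\theta(c,t))\to f(x)$ for almost every $x$. Hence $f=\Lambda(c,\cdot)=F(b,\cdot)$ almost everywhere, for some $b$.

(ii) With $\varsigma(y)=\exp(-e^{-y})$, the functions $H_\lambda(y)=\varsigma(\lambda^2y-\lambda)$ take values in $[0,1]$ and tend to $\mathbf 1_{\{y>0\}}$ at every point as $\lambda\to\infty$. Write $F=\sum_s\tau_s\prod_i\mathbf 1_{\{\sign g_i=s_i\}}$. Replace the indicators of the signs $1$, $-1$ and $0$ by $H_\lambda(g_i)$, $H_\lambda(-g_i)$ and $1-H_\lambda(g_i)-H_\lambda(-g_i)$. This gives a term $\widetilde F(\lambda,b,x)$, which has fixed size in $\cA$ by Lemma~\ref{lem:terms}. Freezing $\lambda$ and $b$ changes only the first affine map of a network, so the family of all $\widetilde F(\lambda,b,\cdot)$ has fixed size in $\cA$. By dominated convergence, $\widetilde F(\lambda,b,\cdot)\to F(b,\cdot)$ in $L^p(\Omega)$.
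\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:uniform}(i) shows that (a) implies (b), and Proposition~\ref{prop:suff} shows that (b) implies (c). Convergence in $W^{m,p}(\Omega)$ implies convergence in measure, so (c) implies (a).
\end{proof}

To show that a given function is not a term, we use its behavior at infinity.

\begin{lemma}\label{lem:decay}
If $\tau\in\cT_1$ tends to $0$ at $+\infty$, then there is $c>0$ such that $|\tau(x)|\le e^{-cx}$ for all large $x$.
\end{lemma}

\begin{proof}
We work in $\TT(\R)$. Define an increasing sequence of multiplicatively closed sets of monomials by
\[
\fN_0=\{\ell_0^n:n\in\N\},\qquad
\fN_{i+1}=\{\ell_0^ne^v:n\in\N,\ v=v^\uparrow,\ \operatorname{supp}v\subset\fN_i\}.
\]
By \eqref{eq:exp} and \eqref{eq:gate}, the series supported in some $\fN_i$ form a ring that is closed under the gates. This ring contains $\ell_0$, and hence $\tau(\ell_0)$.

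We claim that each $\fn\in\fN_i$ satisfies $\fn=1$, or $\fn\ge\ell_0$, or $\fn\le e^{-c\ell_0}$ for some real $c>0$. This is clear for $i=0$. If it holds for $i$, then a nonzero $v$ as above satisfies $|v|\ge2c\ell_0$ for some real $c>0$. Since $\ell_0^n\le e^{c\ell_0}$ for all $n$, the claim follows for $i+1$.

As $\tau$ tends to $0$, the series $\tau(\ell_0)$ is supported on monomials less than $1$. The claim gives $|\tau(\ell_0)|\le e^{-c\ell_0}$ for some real $c>0$. By o-minimality, either this inequality or its negation holds for all large real $x$. The second alternative would transfer to $\ell_0$, so the first one holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:uniform}, the fixed-size limits in measure are the functions that agree almost everywhere with a piecewise term. Every nonempty open set has a nonempty open subset on which a given piecewise term is a single term. So if a fixed-size limit is analytic on a connected open set, then it agrees there with a single term. This proves (i).

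(ii) A piecewise polynomial on a semialgebraic partition is the restriction of a piecewise term. Conversely, a semialgebraic function is analytic on finitely many connected open semialgebraic sets that cover $\Omega$ up to a null set. If it is a fixed-size limit, then on each of them it equals a term $\tau$. This term satisfies a nontrivial polynomial equation $P(x,\tau(x))=0$ on an open set, and hence on $\R^d$. So $\tau$ is a Nash function; in particular it is semialgebraic and satisfies $|\tau(x)|\le C(1+|x|)^n$ for some $n$ \cite{BCR}. Restrict $\tau$ to any line. Its $(n+1)$-st derivative is a semialgebraic term that tends to $0$, as the Puiseux expansion at infinity shows. By Lemma~\ref{lem:decay} it decays exponentially. It therefore vanishes for large arguments, and hence identically. Thus $\tau$ is a polynomial.

(iii) For $\alpha\notin\N$, some derivative of $x^\alpha$ is unbounded near $0$, which is impossible for a term. The functions $1/(1+x)$ and $1/(1+x^2)$ are excluded by (ii). Their antiderivatives are excluded as well, since terms are closed under differentiation. The sine has infinitely many isolated zeros on $\R$, so it is not definable and is not a term. If $\operatorname{erf}$ were a term, then so would be
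\[
e^{x^2}(1-\operatorname{erf}x)\sim\frac1{\sqrt\pi\,x}\qquad(x\to+\infty),
\]
contrary to Lemma~\ref{lem:decay}. Finally, GELU is excluded by the identity
\[
\mathrm{GELU}'(x)-\frac{xe^{-x^2/2}}{\sqrt{2\pi}}=\frac12\bigl(1+\operatorname{erf}(x/\sqrt2)\bigr).
\]

(iv) Since $\tanh x=2\,\mathrm{Softplus}'(2x)-1$, every Tanh term is a Softplus term. For strictness, recall that the derivatives of $\tanh$ are polynomials in $\tanh$. By induction, every Tanh term in one variable extends holomorphically to the complement of a closed countable subset of $\mathbb C$. Indeed, such a complement is connected, and a nonconstant holomorphic function on it takes values in the set of poles of $\tanh$ only on a relatively closed discrete set. If Softplus were a Tanh term, then $1/(1+e^{-z})$ would have a single-valued primitive along all but countably many small circles centered at $i\pi$. This is impossible, because its residue at $i\pi$ is $1$.
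\end{proof}

\section{Conclusion}

For analytic activations with exponential tails, the functions that deep networks approximate to every accuracy at a fixed size are exactly the piecewise terms. Diverging weights give a network access to multiplication, the exponential, the derivatives of its activation and sign tests, and to nothing more. Combined with the fixed-size cut-offs of \cite{YH}, this description shows that the smoothness of the target is the only obstacle to passing from convergence in measure to convergence in a Sobolev norm.

Two questions are left open. The first is quantitative: our proofs use Noetherianity and logical compactness, so they neither bound the increase in size nor give a rate at which the size must grow for the targets in Corollary~\ref{cor}(iii). The second concerns activations such as $\arctan$ and the exact GELU. Their expansions at infinity contain negative powers, so we expect division to enter the list of operations, and the pieces of a limit need no longer be analytic across the interfaces.

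\appendix

\section{Proofs in Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:calculus}]
By Condition~\ref{c1} there is $a$ with $\sigma'(a)\sigma''(a)\ne0$. The power series of $\sigma$ at $a$ shows that \eqref{eq:square} and
\[
x=\lim_{h\to0}\frac{\sigma(a+hx)-\sigma(a)}{h\sigma'(a)}
\]
hold locally uniformly, together with all derivatives. By the chain rule, composition is jointly continuous for locally uniform $C^m$ convergence. Composing with the approximate identity, we see that every element of $\cA_d(N,L)$ is a limit of networks of width at most $N$ and depth exactly $L$. Networks of equal depth can be run in parallel and fed into another network. Hence
\[
F\in\cA_k(N',L'),\quad v_1,\dots,v_k\in\cA_d(N,L)\quad\Longrightarrow\quad F(v_1,\dots,v_k)\in\cA_d\bigl(\max\{N',kN\},L+L'\bigr).
\]
Sums and products are the cases $F(x,y)=x+y$ and $F(x,y)=\frac14((x+y)^2-(x-y)^2)$.

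For the statements on $\cB$, let $\phi_j$ and $\psi_j$ be networks of fixed size with $\psi_j\to\psi$ in $W^{m,p}(\Omega)$. If $\phi_j\to\phi$ in $W^{m,p}(\Omega)$, then $\phi_j+\psi_j\to\phi+\psi$ there. If $\phi_j\to\phi$ in $C^m(\Omega)$, then $\phi_j\psi_j\to\phi\psi$ in $W^{m,p}(\Omega)$ by Leibniz' rule. By the first part, both sequences lie in some $\cA_d(N,L)$ that depends only on the given sizes. Their limits therefore lie in $\cB_d(N,L)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:terms}]
Affine functions have fixed size by the approximate identity above. By Lemma~\ref{lem:calculus} so do polynomials, and it suffices to treat the gates. The gate $\sigma^{(k)}$ is the limit of the $k$-th difference quotients of $\sigma$, which have depth $1$ and width $k+1$.

For the exponential, expand \eqref{eq:tail} at $+\infty$ as $\sigma=\sum_{k\ge0}P_ke^{-kq}$, with polynomials $P_k$ of degree at most $J$. By Condition~\ref{c1} there is a smallest $k\ge1$ with $P_k\ne0$. The function $\psi=\sigma-P_0$ has fixed size in $\cA$. For large arguments it is given by a holomorphic expression of the form
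\[
\psi(z)=e^{-kq(z)}\Bigl(P_k(z)+O\bigl(|z|^J|e^{-q(z)}|\bigr)\Bigr),
\]
which is defined for all complex $z$ with $|z|\ge1$ and $|e^{-q(z)}|$ small. Put $\mu_t=-1/(kq'(t))$, which stays bounded as $t\to+\infty$. For $j\ge2$ we have $q^{(j)}(t)\mu_t^j\to0$. Hence, uniformly for $z$ in any complex disc,
\[
-k\bigl(q(t+\mu_tz)-q(t)\bigr)\to z,\qquad\frac{P_k(t+\mu_tz)}{P_k(t)}\to1,\qquad\frac{\psi(t+\mu_tz)}{\psi(t)}\to e^z .
\]
By Cauchy's estimates the derivatives converge as well. Affine changes of the input and output do not change the size of a network, so $\exp$ has fixed size in $\cA$.
\end{proof}

\section{Proof of Lemma~\ref{lem:model}}\label{app:model}

We check the axioms in Fact~\ref{f1}. Each $K((\fM_i))$ is a Hahn field with real closed coefficient field and divisible monomial group, so it is real closed. This gives (A1).

Each identity in (A2) holds in $K$, and so do all the identities obtained from it by differentiation. If the arguments of the identity lie in the unit cubes of $\TT(K)$, then their constant parts lie in the unit cubes of $K$. The two sides therefore have the same Taylor series at $u^0$, and so the same value at $u$. This gives (A2).

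Formula \eqref{eq:exp} defines an increasing homomorphism that agrees with the restricted exponential. It is onto, because a positive element $\fm\,a\,(1+\epsilon)$, with $a\in K$ positive and $\epsilon=\epsilon^\downarrow$, is the exponential of $\log\fm+\log a+\log(1+\epsilon)$.

For the growth axiom, let $u>n^2$. If $u^\uparrow=0$, then $u^0\ge n^2$. The strict inequality $\exp(u^0)>(u^0)^n$ holds in $K$, and it gives $\exp u>u^n$. If $u^\uparrow\ne0$, we need $n\log u<u$. It suffices to show that, for every monomial $\fm>1$, the largest monomial of $\log\fm$ is less than $\fm$. For $\fm\in\fM_0$ this follows from the lexicographic order. For $\fm=e^v\in\fM_{i+1}$, let $\fn\in\fM_i$ be the largest monomial of $v>0$. By induction the largest monomial of $\log\fn$ is less than $\fn$. Hence $\log\fn<v$, that is, $\fn<\fm$. This gives (A3).

So $\TT(K)$ satisfies the theory of $\Rae$. It has $K$ and $\TT(K_0)$ as substructures, and these inclusions are elementary by model completeness.

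It remains to prove \eqref{eq:gate}. Choose a real $R$ so large that, for $|x|>R$, the tail formulas of $\gamma$ hold and $e^{-q(x)}$ lies inside an interval on which each $G_j$ is a rescaled restricted analytic function. These formulas transfer to $\TT(K)$. If $u^\uparrow\ne0$, then $q(u)>K$, so $\exp(-q(u))$ is supported on monomials less than $1$. This gives the second line of \eqref{eq:gate}.

Now let $u^\uparrow=0$. The first line says that $\gamma(u)$ is obtained from the Taylor series of $\gamma$ at $u^0$. Polynomials and $\exp$ obey this rule, and so do restricted analytic functions in the interior of their cubes. The rule is preserved under sums, products and composition. If $|u^0|>R$, it therefore follows from the tail formula. If $|u^0|\le R$, cover $[-R,R]$ by finitely many open real intervals on each of which $\gamma$ is a restricted analytic function composed with an affine map. One of these intervals contains both $u^0$ and $u$, and the rule follows again. \qed

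\end{document}
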